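\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Minimum-Norm Shallow ReLU Denoisers: Isometry, the Acute Simplex Conjecture and a Phase Transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-layer ReLU denoiser trained with weight decay can be modeled as the network of least norm that maps a ball of radius $\rho$ around each clean sample to that sample. Zeno, Ongie, Blumenfeld, Weinberger and Soudry conjectured that, when the samples form an acute simplex, this network is a sum of ramps that each separate one sample from the rest. We settle the conjecture using dual certificates indexed by hyperplane arrangement patterns. It is false: for almost every acute simplex it fails at all small radii. As $\rho\to0$, the optimal cost for $n$ samples tends to $2(n-1)$, and a network built from spanning trees attains this limit. At larger radii, however, the conjectured formula becomes exact for high-dimensional data. For $n$ standard Gaussian samples in dimension $d\ge n^C$, we prove a sharp phase transition at $\rho=(1+\sqrt2)\sqrt{\log n}$. For $\rho=\sigma\sqrt d$ with $0<\sigma<1/2$, we show that the formula gives the unique minimizer far beyond simplices, up to exponentially many samples.
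\end{abstract}

\section{Introduction}
The trained component of a diffusion model is a denoiser, and what the model memorizes depends on which of the many interpolating denoisers is selected. Zeno et al.\ \cite{zeno23} formulated this selection problem for two-layer ReLU networks with a skip connection,
\[
f(y)=\sum_{k=1}^m a_k(w_k^Ty+b_k)_++Vy+c,\qquad a_k,w_k\in\R^d,
\]
whose width $m$ is finite but unrestricted. Let $R(f)$ be the least value of the weight decay penalty $\frac12\sum_k(\|a_k\|^2+\|w_k\|^2)$ over all representations of $f$. Given clean samples $x_1,\dots,x_n\in\R^d$ and a noise radius $\rho>0$, a \emph{minimum-norm denoiser} solves
\begin{equation}\label{P}
R_\rho:=\min_f R(f)\quad\text{s.t.}\quad f(y)=x_i\ \text{ whenever }\|y-x_i\|\le\rho,\quad i\in[n].
\end{equation}

They solved \eqref{P} for collinear data, for data on or near rays that meet at obtuse angles, for simplices with a vertex at which all angles are obtuse, and for the equilateral triangle. None of these cases describes independent high-dimensional samples, which are nearly equidistant and so form only acute angles. For acute simplices they conjectured a closed form, which we call the one-vs-rest denoiser $f^*$. Their later study of diffusion sampling \cite{zeno25} identifies $d<n\ll e^d$ as the realistic regime, but it has to work with exactly orthogonal samples, which forces $n\le d+1$. Two questions remain. Is the conjecture true? And what is the minimizer for random data with more samples than dimensions?

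We answer both with the method that Wang, Hua, Cand\`es and Pilanci \cite{wang22} developed for recovering planted neurons. They view weight decay as a group $\ell_1$ penalty with one group for each activation pattern. A candidate network is then certified by a single dual vector that is tight on its own patterns and strictly feasible on all others. They call this a Neural Isometry Condition, and for whitened data it reduces to a bound on $\|U^TDUw\|$ with $U^TU=I$ and $D$ diagonal. Problem \eqref{P} has no planted network, its outputs are vectors, and it constrains derivatives as well as values. Nevertheless, the same structure is present, because the suitably weighted \emph{edges} of an acute simplex form a whitened data matrix. This observation gives the optimal cost at small noise. Perturbing the resulting certificate locates the radius at which the conjecture becomes true. Table \ref{tab} lists our results.

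\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Data & $f^*$ is the unique minimizer & $f^*$ is not a minimizer & Result\\\hline
nearly orthogonal, $n\ge n_0$ & $\nu\le2\rho/\|x_i\|\le1-\nu$ & -- & Thm.~\ref{thm:inc}\\\hline
Gaussian, $n_0\le n\le e^{cd}$ & $\rho=\sigma\sqrt d$, $0<\sigma<1/2$ & -- & Cor.~\ref{cor:gauss}\\\hline
$\eps$-nearly regular simplex, $n\ge4$ & $\theta<1-n^C\eps^2$ & $\theta>1$ & Thm.~\ref{thm:reg}\\\hline
Gaussian, $d\ge n^{C'}$ & $(1+\sqrt2+\eta)\sqrt{\log n}\le\rho\le\sqrt d/2$ & $\rho\le(1+\sqrt2-\eta)\sqrt{\log n}$ & Thm.~\ref{thm:phase}\\\hline
acute simplex with no orthocenter & -- & all small $\rho$ & Thm.~\ref{thm:small}\\\hline
scalene acute triangle & -- & all small $\rho$ & Thm.~\ref{thm:tri}\\\hline
\end{tabular}
\caption{When the one-vs-rest denoiser solves \eqref{P}. The statistic $\theta$ is defined in \eqref{theta}.}\label{tab}
\end{table}

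\subsection{Related works}
The cost $R$ was studied in function space in \cite{savarese,ongie}. Convex formulations over arrangement patterns are due to Pilanci and Ergen \cite{pilanci}, and were extended to vector outputs in \cite{sahiner}. The conditions of \cite{wang22} descend from the irrepresentability condition for the Lasso \cite{zhao}. Dual certificates are also used in \cite{delgrande} to prove sparsity of infinite-width networks. The closest results on \eqref{P} itself are those of \cite{zeno23,zeno25} described above. To our knowledge, the equilateral triangle was the only acute simplex with a known minimizer.

The correspondence between acute simplices and weighted graphs is due to Fiedler \cite{fiedler}; see \cite{devriendt} for the relation between cuts and distances of faces. Our spanning tree network is modeled on the classical expression of effective resistance as a sum over spanning two-forests, which goes back to Kirchhoff.

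\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $\hat x=x/\|x\|$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ denote the Frobenius norm and inner product. For $S\subseteq[n]$, the sum $\sum_{\partial S}$ runs over $i\in S$ and $j\notin S$. For the families $g_i,\lambda_i,v_i,T_i$ introduced below, the subscript $S$ denotes the sum over $i\in S$.

\subsection{Organization}
Section \ref{sec:preview} states the conjecture and gives a counterexample. Section \ref{sec:convex} sets up the convex formulation. Section \ref{sec:iso} introduces the isometry condition and verifies it for nearly orthogonal data. Section \ref{sec:phase} establishes the phase transition, and Section \ref{sec:asymp} treats vanishing noise. The longer proofs are in the appendices.

\section{A preview: the conjecture and a counterexample}\label{sec:preview}
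\subsection{Hyperplane Arrangements with a Margin}
\begin{definition}[Admissible neurons]
For $S\subseteq[n]$, let $\cL_S$ be the set of affine functions $\ell(y)=w^Ty+b$ with $\|w\|=1$ such that $\ell(x_i)\ge\rho$ for $i\in S$ and $\ell(x_i)\le-\rho$ for $i\notin S$.
\end{definition}
Throughout, $w$ denotes the gradient of $\ell$. For $\emptyset\ne S\ne[n]$, let $z_S^+$ and $z_S^-$ be closest points of the convex hulls of $\{x_i\}_{i\in S}$ and $\{x_j\}_{j\notin S}$, and let $h_S$ be their distance. If $h_S>0$, put
\[
u_S=(z_S^+-z_S^-)/h_S,\qquad t_S(y)=u_S^T(y-z_S^-).
\]
Then $t_S(x_i)\ge h_S$ for $i\in S$ and $t_S(x_j)\le0$ for $j\notin S$. Every $\ell\in\cL_S$ satisfies $\ell(z_S^+)\ge\rho$ and $\ell(z_S^-)\le-\rho$, and hence
\begin{equation}\label{slab}
|\ell(z_S^+)+\ell(z_S^-)|\le h_S\,u_S^Tw-2\rho .
\end{equation}
If $h_S>2\rho$, the ramp
\[
\psi_S=\frac{(t_S-\rho)_+-(t_S-h_S+\rho)_+}{h_S-2\rho}
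\]
consists of two neurons from $\cL_S$. It equals $1$ on the balls indexed by $S$ and $0$ on the other balls. For $S=\{i\}$ we write $h_i,u_i,t_i,\psi_i$ and $z_i=z_S^-$.

\subsection{The One-vs-Rest Denoiser}
We assume that $n\ge3$ and that $h_i>2\rho$ for all $i$. In particular, the samples are not collinear, and their weighted geometric median $\bar x$ below is unique. Define
\begin{equation}\label{fstar}
f^*(y)=\bar x+\sum_{i=1}^n(x_i-\bar x)\psi_i(y),\qquad \bar x=\arg\min_x\sum_{i=1}^n\frac{\|x_i-x\|}{h_i-2\rho}.
\end{equation}
This network is feasible for \eqref{P}, and
\[
R(f^*)\le C^*:=2\sum_{i=1}^n\frac{\|x_i-\bar x\|}{h_i-2\rho}.
\]

We call a simplex \emph{acute} if all its dihedral angles are acute. Then all angles between adjacent edges are acute too \cite{fiedler}, so our counterexamples apply under either meaning of the word. Moreover, $z_i$ is then the foot of the altitude from $x_i$ (Lemma \ref{lem:edges}). In our notation, the conjecture reads as follows.

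\begin{conjecture}[Zeno et al.\ \cite{zeno23}]
If $x_1,\dots,x_n$ are the vertices of an acute simplex, then $f^*$ is the unique minimizer of \eqref{P}.
\end{conjecture}

\subsection{An Acute Tetrahedron}
Take $\rho=1/3$ and the four samples
\[
(1,1,2),\quad(1,-1,-2),\quad(-1,1,-2),\quad(-1,-1,2).
\]
The gradients of the barycentric coordinates are $\frac14(\pm1,\pm1,\pm\frac12)$, with the signs of the corresponding vertex. Their pairwise inner products are negative, so the tetrahedron is acute. Every altitude has length $8/3$, and $\bar x=0$ by symmetry. The eight hyperplanes of $f^*$ are distinct, so Lemma \ref{lem:reduced} below gives $R(f^*)=4\sqrt6>9.7$.

Now denoise each coordinate separately. In a coordinate with clean values $\pm\alpha$, multiply by $\alpha/(\alpha-\rho)$ and clip to $[-\alpha,\alpha]$. This network is feasible and costs $2(\frac32+\frac32+\frac65)=8.4$. Thus $f^*$ loses to a network whose neurons split the samples two against two. The rest of the paper studies when such larger patterns are useful.

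\section{Convex Formulation of the Denoising Problem}\label{sec:convex}
A representation $f=A+\sum_ka_k(\ell_k)_+$ is \emph{reduced} if $A$ is affine, all $a_k$ are nonzero, and the affine functions $\ell_k$ have unit gradients and distinct zero sets. The following facts are standard; compare \cite{zeno23}.

\begin{lemma}\label{lem:reduced}
Every network has a reduced representation, and for it $R(f)=\sum_k\|a_k\|$. The network is feasible for \eqref{P} if and only if each $\ell_k$ belongs to some $\cL_{S_k}$ and
\begin{equation}\label{jets}
A+\sum_{k:\,i\in S_k}a_k\ell_k\equiv x_i\quad\text{as affine maps, for all }i\in[n].
\end{equation}
\end{lemma}
\begin{proof}
Rescale the neurons, and merge those with a common hyperplane using $(-\ell)_+=\ell_+-\ell$. This does not increase the penalty. The Jacobian of the resulting network jumps by $a_kw_k^T$ across the $k$th hyperplane, so $f$ determines both the hyperplanes and the norms $\|a_k\|$. For the same reason, no hyperplane can meet an open ball on which $f$ is constant.
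\end{proof}

In particular, $R(f^*)=C^*$ whenever the $u_i$ are pairwise non-parallel. Lemma \ref{lem:reduced} expresses \eqref{P} as a group $\ell_1$ problem with finitely many linear constraints. Its dual variables are as follows.

\begin{lemma}\label{lem:dual}
Let $T_1,\dots,T_n$ be linear maps from scalar affine functions to $\R^d$ with $\sum_iT_i=0$. Every feasible network in reduced form satisfies
\begin{equation}\label{dual}
\sum_ix_i^TT_i1=\sum_ka_k^TT_{S_k}\ell_k .
\end{equation}
Hence the left side is a lower bound on $R_\rho$ if $\|T_S\ell\|\le1$ for all $S$ and all $\ell\in\cL_S$.
\end{lemma}
\begin{proof}
The rule $a\ell\mapsto a^TT_i\ell$ extends to a linear functional on vector-valued affine maps. Apply it to \eqref{jets} and sum over $i$. The terms containing $A$ cancel.
\end{proof}

Since $T_S\ell=T_{S^c}(-\ell)$, complementary patterns give the same condition. One source of dual variables is a \emph{flow}, meaning a family of vectors $\gamma_{ij}=-\gamma_{ji}\in\R^d$. A flow defines
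\begin{equation}\label{flow}
T_i\ell=\sum_{j\ne i}\big(\ell(x_i)+\ell(x_j)\big)\gamma_{ij},\qquad\text{so that}\qquad T_S\ell=\sum_{\partial S}\big(\ell(x_i)+\ell(x_j)\big)\gamma_{ij}.
\end{equation}

For a simplex, let $g_i$ be the gradient of the $i$th barycentric coordinate within the affine hull, and put $c_{ij}=-g_i^Tg_j$. The simplex is acute exactly when $c_{ij}>0$ for all $i\ne j$. The next lemma, part of Fiedler's correspondence, says that the edges are whitened by these weights.

\begin{lemma}\label{lem:edges}
For an acute simplex, $\sum_{i<j}c_{ij}(x_i-x_j)(x_i-x_j)^T$ is the orthogonal projection $P$ onto the span of the edges. Moreover,
\begin{equation}\label{cuts}
g_S=\sum_{\partial S}c_{ij}(x_i-x_j),\quad h_S^{-2}=\|g_S\|^2=\sum_{\partial S}c_{ij},\quad z_S^+=h_S^2\sum_{\partial S}c_{ij}x_i,\quad z_S^-=h_S^2\sum_{\partial S}c_{ij}x_j,
\end{equation}
and $u_S=h_Sg_S$. In particular, the $u_i$ are pairwise non-parallel.
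\end{lemma}
\begin{proof}
We have $\sum_ig_i=0$ and $\sum_ix_ig_i^T=P$. The first sum in the statement therefore equals $\sum_{i,j}(g_i^Tg_j)x_ix_j^T=P$. The number $g_S^T(x_i-x_j)$ is $1$ on $\partial S$ and is $0$ when $i,j$ lie on the same side. Computing $Pg_S$ and $g_S^TPg_S$ gives the formulas for $g_S$ and $\|g_S\|^2$. Projecting onto $g_S$ shows that $h_S\ge1/\|g_S\|$, and the two convex combinations with weights $c_{ij}/\|g_S\|^2$ attain this distance. Finally, any $n-1$ of the $g_i$ are linearly independent.
\end{proof}

\section{Denoising isometry condition and exact recovery}\label{sec:iso}
\subsection{The Condition}
Suppose that $\bar x$ is not a sample, and put
\[
e_i=\frac{x_i-\bar x}{\|x_i-\bar x\|},\qquad\lambda_i=\frac{e_i}{h_i-2\rho},\qquad r_i=\frac{2\rho}{h_i}.
\]
The optimality condition for the median is $\sum_i\lambda_i=0$. Consider matrices $E_i\in\R^{d\times d}$ with
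\begin{equation}\label{lin}
E_iu_i=0,\qquad E_i^Te_i=0,\qquad\sum_iE_i=M:=\sum_i\lambda_i(x_i+z_i)^T,
\end{equation}
and the associated maps
\begin{equation}\label{T}
T_i\ell=\big(\ell(x_i)+\ell(z_i)\big)\lambda_i-E_iw .
\end{equation}
The last equation of \eqref{lin} is equivalent to $\sum_iT_i=0$.

\begin{definition}[Denoising Isometry Condition]
The data satisfy the Denoising Isometry Condition if $\bar x$ is not a sample and \eqref{lin} has a solution such that
\begin{equation}\label{DIC}
(1-r_i^2)\|E_i\|^2<1\ \ (i\in[n]),\qquad\|T_S\ell\|<1\ \ (2\le|S|\le n-2,\ \ell\in\cL_S).\tag{DIC}
\end{equation}
\end{definition}

\begin{proposition}\label{prop:suff}
If \eqref{DIC} holds, then $f^*$ is the unique minimizer of \eqref{P}.
\end{proposition}

Nothing is lost by looking for certificates of the form \eqref{T}. To state the converse, define
\begin{equation}\label{theta}
\theta_S=(h_S-2\rho)\|\lambda_S\|,\qquad\theta=\max_{2\le|S|\le n-2}\theta_S .
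\end{equation}

\begin{proposition}\label{prop:nec}
Suppose that $\bar x$ is not a sample, the $u_i$ are pairwise non-parallel, and $f^*$ minimizes \eqref{P}. Then \eqref{lin} has a solution with $\|T_S\ell\|\le1$ for all $S$ and all $\ell\in\cL_S$. Moreover, $\theta_S\le1$ for all $\emptyset\ne S\ne[n]$.
\end{proposition}

\subsection{Nearly Orthogonal Data}
The next theorem assumes no relation between $n$ and $d$, and it allows the samples to have different norms.

\begin{theorem}\label{thm:inc}
For every $\nu\in(0,1/2)$ there is $\delta>0$ with the following property. Suppose that
\[
\nu\le\frac{2\rho}{\|x_i\|}\le1-\nu\quad(i\in[n]),\qquad\eps^2:=\frac1n+\max_{i\ne j}|\hat x_i^T\hat x_j|\le\delta^2 .
\]
Then $h_i>2\rho$ for all $i$, and $f^*$ is the unique minimizer of \eqref{P}. Furthermore, if $(|S|+1)\eps\le\delta$, then $f^*$ maps a neighborhood of $y_S=\bar x+\sum_{i\in S}(x_i-\bar x)$ to $y_S$.
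\end{theorem}

\begin{corollary}\label{cor:gauss}
Fix $\sigma\in(0,1/2)$. Let $x_i\sim\mathcal N(0,I_d)$ be independent, and let $\rho=\sigma\sqrt d$. There are $n_0,c,C>0$, depending only on $\sigma$, such that the following holds for $n_0\le n\le e^{cd}$ with probability at least $1-Ce^{-cd}$. The network $f^*$ is the unique minimizer of \eqref{P}, and $f^*(y)=\bar x$ for an independent noisy test sample $y\sim\mathcal N(0,(1+\sigma^2)I_d)$.
\end{corollary}

\begin{remark}
For exactly orthogonal data, \cite{zeno25} showed that sums of training samples are stable stationary points of the score flow $\dot y=f(y)-y$. Theorem \ref{thm:inc} shows that short sums, taken relative to $\bar x$, remain stable for the true minimizer even when $n$ is exponential in $d$. Corollary \ref{cor:gauss} shows that this minimizer retains no information about a fresh sample.
\end{remark}

\section{Sharp Phase Transitions}\label{sec:phase}
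\subsection{Nearly Regular Simplices}
Let $\Pi=I_n-\one\one^T/n$. This is the Gram matrix of a centered regular simplex with edge length $\sqrt2$. Near this configuration, the necessary condition $\theta\le1$ is also sufficient, up to a second-order error.

\begin{theorem}\label{thm:reg}
There is an absolute constant $C$ with the following property. Let $n\ge4$ and $0<\rho\le1/2$. Suppose that $\sum_ix_i=0$ and that the Gram matrix of the samples is $\Pi+\Delta$, where $\|\Delta\|\le\eps\le n^{-C}$. Then the samples form an acute simplex with $h_i>2\rho$, and:
\begin{enumerate}
\item if $\rho\ge1/(4n)$ or $\theta<1-n^C\eps^2$, then $f^*$ is the unique minimizer of \eqref{P};
\item if $\theta>1$, then $f^*$ is not a minimizer.
\end{enumerate}
\end{theorem}

\begin{remark}
For the regular simplex, $\theta_S=(1-2\rho/h_S)/(1-2\rho/h_1)<1$ when $2\le|S|\le n-2$. So the conjecture holds for it, for every $n\ge4$ and $0<\rho\le1/2$.
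\end{remark}

\subsection{Gaussian Random Data}
\begin{theorem}[Phase transition in the noise radius]\label{thm:phase}
There is an absolute constant $C'$ with the following property. Let $x_i\sim\mathcal N(0,I_d)$ be independent, let $n\to\infty$ with $d\ge n^{C'}$, and fix $\eta>0$. With probability tending to one, the samples form an acute simplex, and:
\begin{enumerate}
\item $f^*$ is the unique minimizer of \eqref{P} for every $\rho$ with $(1+\sqrt2+\eta)\sqrt{\log n}\le\rho\le\sqrt d/2$;
\item $f^*$ is not a minimizer for any $\rho$ with $0<\rho\le(1+\sqrt2-\eta)\sqrt{\log n}$.
\end{enumerate}
\end{theorem}

The threshold is set by the two most correlated samples. Below it, a ramp that separates this pair from the other samples lowers the cost.

\section{Asymptotic analysis}\label{sec:asymp}
We now fix an acute simplex and let $\rho\to0$. Let $\mathcal T(S)$ be the sum, over all spanning trees on the vertex set $S$, of the product of the edge weights $c_{ij}$. For singletons, $\mathcal T(\{i\})=1$. For $2\rho<h_{\min}:=\min_Sh_S$, define
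\[
f^{\rm tree}=x_n+\sum_{\emptyset\ne S\subseteq[n-1]}\mu_S\,g_S\,\psi_S,\qquad\mu_S=\frac{\mathcal T(S)\mathcal T(S^c)}{\mathcal T([n])}.
\]
Unlike $f^*$, this network uses every cut of the data.

\begin{theorem}\label{thm:small}
For every acute simplex and $0<2\rho<h_{\min}$, the network $f^{\rm tree}$ is feasible and
\[
2(n-1)\le R_\rho\le R(f^{\rm tree})\le\frac{2(n-1)}{1-2\rho/h_{\min}}.
\]
If the altitudes have no common point, then $R(f^*)\ge2(n-1)+\delta$ for some $\delta>0$ independent of $\rho$. In that case $f^*$ is not a minimizer for any sufficiently small $\rho$.
\end{theorem}

The altitudes of a triangle always meet, so triangles need a different obstruction. For them, the linear system \eqref{lin} is overdetermined.

\begin{theorem}\label{thm:tri}
For every acute triangle with three different side lengths, $f^*$ is not a minimizer for any sufficiently small $\rho$.
\end{theorem}

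For $n\ge4$, concurrent altitudes force $x_1-x_2\in\operatorname{span}(g_1,g_2)$, and hence $(x_1-x_2)^T(x_3-x_4)=0$. This equation holds only on a null set, so we obtain the following.

\begin{corollary}
For every $n\ge3$ and almost every acute simplex with $n$ vertices, the conjecture fails for all sufficiently small $\rho>0$.
\end{corollary}

\section{Conclusion}
The acute simplex conjecture is false in general, but its formula is exact for high-dimensional random data at sufficiently large noise radii. Both conclusions come from dual certificates over arrangement patterns. Two questions are left open. The threshold of Theorem \ref{thm:phase} is proved only for $d\ge n^{C'}$, and we do not know its location when $n>d$. Below the threshold, we have found the limiting cost and an asymptotically optimal network as $\rho\to0$, but not the exact minimizer at a fixed radius.

\appendices
\section{Proofs in Section \ref{sec:iso}}
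\subsection{Proof of Proposition \ref{prop:suff}}
Since $T_i1=2\lambda_i$ and $\sum_i\lambda_i=0$, the left side of \eqref{dual} equals $2\sum_i(x_i-\bar x)^T\lambda_i=C^*$.

Let $\ell\in\cL_{\{i\}}$ and $\tau=u_i^Tw$. By \eqref{slab}, $r_i\le\tau\le1$. The two terms of \eqref{T} are orthogonal, and $E_iw=E_i(w-\tau u_i)$. Using \eqref{slab} again,
\[
\|T_i\ell\|^2\le\Big(\frac{\tau-r_i}{1-r_i}\Big)^2+\|E_i\|^2(1-\tau^2)\le\frac{\tau^2-r_i^2}{1-r_i^2}+\|E_i\|^2(1-\tau^2).
\]
By \eqref{DIC}, this is less than $1$ if $\tau<1$. If $\tau=1$, then $\ell=t_i-b$ with $\rho\le b\le h_i-\rho$, and $T_i\ell=(h_i-2b)\lambda_i$. Thus $\|T_i\ell\|\le1$, with equality only for the two neurons of $\psi_i$.

Complements of singletons follow by symmetry, $T_\emptyset=T_{[n]}=0$, and \eqref{DIC} covers all other patterns. Lemma \ref{lem:dual} gives $R_\rho\ge C^*$, so $f^*$ is optimal.

For any minimizer $f$, every neuron in \eqref{dual} must satisfy $\|T_{S_k}\ell_k\|=1$, with $a_k$ parallel to $T_{S_k}\ell_k$. After replacing some $\ell_k$ by $-\ell_k$, we therefore have
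\[
f(y)=Vy+c+\sum_ie_i\big[\alpha_i(t_i(y)-\rho)_+-\beta_i(t_i(y)-h_i+\rho)_+\big].
\]
The Jacobian vanishes on the $i$th ball, so $V=(\beta_i-\alpha_i)e_iu_i^T$ for each $i$. The $e_i$ are not all parallel, because the samples are not collinear. Hence $V=0$ and $\alpha_i=\beta_i$. Feasibility now reads $x_i=c+\alpha_i(h_i-2\rho)e_i$. So $c$ lies on all the lines $x_i+\R e_i$, whose only common point is $\bar x$. It follows that $f=f^*$.\qed

\subsection{Proof of Proposition \ref{prop:nec}}
Consider the vector space of $n$-tuples of affine maps that some network realizes on the $n$ balls. The infimum of $R$ over the networks realizing a given tuple is a seminorm on this space. Its value at $(x_1,\dots,x_n)$ is $R(f^*)=C^*$. By the Hahn--Banach theorem, some linear functional dominated by this seminorm takes the value $C^*$ there.

Extend the functional linearly to all tuples, and represent it by maps $T_i$ as in the proof of Lemma \ref{lem:dual}. Affine networks have zero cost, so $\sum_iT_i=0$. Testing on single neurons gives $\|T_S\ell\|\le1$ for $\ell\in\cL_S$. For $f^*$, both sides of \eqref{dual} equal $\sum_k\|a_k\|$, which forces
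\[
T_i(t_i-\rho)=e_i,\qquad T_i(t_i-h_i+\rho)=-e_i .
\]
The map $\ell\mapsto(\ell(x_i)+\ell(z_i))\lambda_i$ takes the same values on these two functions, and their span contains $1$ and $t_i$. Hence $T_i$ has the form \eqref{T} with $E_iu_i=0$.

For unit vectors $w$ near $u_i$, the function $\ell_w(y)=\rho+w^T(y-x_i)$ belongs to $\cL_{\{i\}}$, because $h_i>2\rho$. Therefore
\[
e_i^TT_i\ell_w=\|\lambda_i\|(2\rho-h_iu_i^Tw)-(E_i^Te_i)^Tw\ge-1,
\]
with equality at $w=u_i$. Stationarity on the unit sphere shows that $E_i^Te_i$ is parallel to $u_i$. It is also orthogonal to $u_i$, so it vanishes. This proves \eqref{lin}.

Finally, $\theta_S\le0$ if $h_S\le2\rho$. Otherwise the two neurons of $\psi_S$ differ by the constant $h_S-2\rho$. Applying $T_S$ to their difference gives $2\theta_S\le2$.\qed

\subsection{Proof of Theorem \ref{thm:inc}}
We first bound the median.

\begin{lemma}\label{lem:median}
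Let $p_i$ be probability weights, and let $0<\|x_i\|\le L$. Suppose that $\|\sum_ip_i\hat x_i\hat x_i^T\|\le1/2$ and $\beta:=\|\sum_ip_i\hat x_i\|<1/8$. Then every minimizer of $F(x)=\sum_ip_i\|x_i-x\|$ has norm at most $8L\beta$.
\end{lemma}
\begin{proof}
Let $\|x\|\le L$. Splitting $x_i-x$ along $\hat x_i$ and using $\|x_i-x\|\le2L$ gives
\[
\|x_i-x\|\ge\|x_i\|-\hat x_i^Tx+\frac{\|x\|^2-(\hat x_i^Tx)^2}{4L}.
\]
Thus $F(x)-F(0)\ge-\beta\|x\|+\|x\|^2/(8L)$, which is positive for $8L\beta<\|x\|\le L$. Convexity excludes all larger $x$.
\end{proof}

Rescale so that $2\rho=1$. Then $1/(1-\nu)\le\|x_i\|\le1/\nu$. All implied constants below depend only on $\nu$, and we take $\delta$ small. The centroid $\tilde x_A$ of the samples in a nonempty set $A$ satisfies the first bound below. The second follows from Gershgorin's theorem applied to the Gram matrix of the $\hat x_i$:
\begin{equation}\label{frame}
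\|\tilde x_A\|^2\le\nu^{-2}\big(|A|^{-1}+\eps^2\big),\qquad\Big\|\frac1n\sum_i\alpha_i\hat x_i\hat x_i^T\Big\|\le\eps^2\max_i|\alpha_i|.
\end{equation}

\emph{Geometry.} Let $A=[n]\setminus\{i\}$. Expanding $\|x_i-z_i\|^2\le\|x_i-\tilde x_A\|^2$ gives
\[
\|z_i\|^2\le\|\tilde x_A\|^2+2x_i^T(z_i-\tilde x_A)=O(\eps^2),
\]
because $z_i$ and $\tilde x_A$ are convex combinations of the other samples. Hence $h_i=\|x_i\|+O(\eps)>1$ and $u_i=\hat x_i+O(\eps)$. The normalized weights $p_i\propto1/(h_i-1)$ are $O(1/n)$. So Lemma \ref{lem:median} applies with $\beta=O(\eps)$, and gives $\bar x=O(\eps)$. Therefore
\[
e_i=\hat x_i+O(\eps),\qquad\lambda_i=\frac{\hat x_i}{\|x_i\|-1}+O(\eps).
\]

\emph{The certificate.} Define $\Psi(Y)=\frac1n\sum_i(I-e_ie_i^T)Y(I-u_iu_i^T)$. These estimates and \eqref{frame} give $\|M/n\|=O(\eps)$ and $\|\Psi(Y)-Y\|=O(\eps)\|Y\|$. Thus $\Psi$ is invertible, and $Y=\Psi^{-1}(M/n)$ has norm $O(\eps)$. The matrices $E_i=(I-e_ie_i^T)Y(I-u_iu_i^T)$ satisfy \eqref{lin} and $\|E_i\|=O(\eps)$.

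\emph{The other patterns.} Let $\ell\in\cL_S$ with $2\le|S|\le n/2$. Then
\[
1\le\ell(\tilde x_S)-\ell(\tilde x_{S^c})\le\|\tilde x_S\|+O(\eps),
\]
so \eqref{frame} gives $|S|\le2/\nu^2$. Also $\ell(0)=\ell(\tilde x_{S^c})+O(\eps)\le-\frac12+O(\eps)$.

For $i\in S$, put $\tau_i=w^T\hat x_i$ and $q_i=(\ell(x_i)+\ell(0))/(\|x_i\|-1)$. We have $\ell(x_i)\ge\frac12$ and $\ell(x_i)-\ell(0)=\tau_i\|x_i\|$. It follows that $T_i\ell=q_i\hat x_i+O(\eps)$ and
\[
\tau_i\ge\nu-O(\eps),\qquad|q_i|\le\frac{\tau_i\|x_i\|-1}{\|x_i\|-1}+O(\eps)\le\tau_i-\nu(1-\tau_i)+O(\eps).
\]
Near orthogonality gives $\sum_{i\in S}\tau_i^2\le1+O(\eps^2)$. Since $S$ has at least two elements, $\tau_i^2\le1-\nu^2+O(\eps)$, and so $1-\tau_i\ge\nu^2/2-O(\eps)$. For small $\delta$ we obtain $|q_i|\le\tau_i-\nu^3/3$, and then $q_i^2\le\tau_i^2-\nu^4/4$. Hence
\[
\|T_S\ell\|^2=\sum_{i\in S}q_i^2+O(\eps)\le1-\nu^4/2+O(\eps)<1 .
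\]
So \eqref{DIC} holds, and Proposition \ref{prop:suff} applies.

Finally, $t_j(y_S)$ equals $h_j+O((|S|+1)\eps)$ for $j\in S$ and $O((|S|+1)\eps)$ for $j\notin S$. Near $y_S$, the ramp $\psi_j$ is therefore $1$ in the first case and $0$ in the second.\qed

\subsection{Proof of Corollary \ref{cor:gauss}}
Choose $\nu$ with $\nu<2\sigma<1-\nu$. Take $\delta$ from Theorem \ref{thm:inc}, small enough that its proof also gives $\|z_i\|\le\rho/2$, and let $n_0=2/\delta^2$. By concentration, each norm condition and each bound $|\hat x_i^T\hat x_j|\le\delta^2/2$ fails with probability at most $2e^{-c'd}$, where $c'>0$ depends only on $\sigma$.

Given such data, $f^*(y)=\bar x$ unless $u_i^Ty>\rho/2$ for some $i$. Each of these events has probability at most $\exp(-\sigma^2d/(8+8\sigma^2))$. For small $c$, a union bound completes the proof.\qed

\section{Proofs in Section \ref{sec:phase}}
In this appendix, $O_*(t)$ denotes a quantity of norm at most $n^{C_0}t$. The absolute constant $C_0$ may change from line to line. It does not depend on $C$ once $C$ is large, and we choose $C$ last.

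\subsection{Proof of Theorem \ref{thm:reg}}
\emph{Step 1: coordinates.} Let $H=\one^\perp\subset\R^n$, let $v_i$ be the $i$th column of $\Pi$, and regard $G=\Pi+\Delta$ as an operator on $H$. Identify the span of the data isometrically with $H$, so that
\[
x_i=G^{1/2}v_i=v_i+O(\eps),\qquad g_i=G^{-1/2}v_i=v_i+O(\eps).
\]
Matrices on this span are extended by zero on its orthogonal complement in $\R^d$. Since $c_{ij}=1/n+O(\eps)$, the simplex is acute. For $|S|=s$, put
\[
p=\frac sn,\quad q=1-p,\quad\omega_s=\|v_S\|^2=npq,\quad r=2\rho\sqrt{\omega_1},\quad\kappa=\frac1{1-r}.
\]
We have $r\le\sqrt{\omega_1}\le1-\frac1{2n}$, so $1\le\kappa\le2n$. Also $r_i=r+O(\eps)<1$.

The normalized weights in \eqref{fstar} are $1/n+O_*(\eps)$. Since $\sum_iv_i=0$ and $\frac1n\sum_i\hat v_i\hat v_i^T=\Pi/(n-1)$, Lemma \ref{lem:median} gives $\bar x=O_*(\eps)$. Hence
\[
e_i=\hat v_i+O_*(\eps),\qquad\lambda_i=\kappa v_i+O_*(\eps).
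\]
In particular, $\bar x$ is not a sample, and part 2 follows from Proposition \ref{prop:nec}. By \eqref{cuts}, $z_i=\sum_{j\ne i}\pi_{ij}x_j$ with the probability weights $\pi_{ij}=h_i^2c_{ij}=\frac1{n-1}+O_*(\eps)$.

\emph{Step 2: a flow.} We construct a flow in $H$ such that
\begin{equation}\label{gamma}
\gamma_{ij}=\frac\kappa n(v_i-v_j)+O_*(\eps),\qquad e_i^T\gamma_{ij}=\pi_{ij}\|\lambda_i\|,\qquad\sum_{j\ne i}\gamma_{ij}=\lambda_i .
\end{equation}
The flow $\frac\kappa n(v_i-v_j)$ satisfies the last two conditions up to $O_*(\eps)$. Since $e_i^Te_j=-\frac1{n-1}+O_*(\eps)$, a correction of size $O_*(\eps)$ in $\operatorname{span}(e_i,e_j)$ makes the middle condition exact for both $(i,j)$ and $(j,i)$. After these corrections, the residuals $\lambda_i-\sum_j\gamma_{ij}$ are $O_*(\eps)$. Because $\sum_j\pi_{ij}=1$ and $\sum_i\lambda_i=0$, they form an element of
\[
\mathcal W=\Big\{\phi\in H^n:\ \sum_i\phi_i=0,\ \ e_i^T\phi_i=0\text{ for all }i\Big\}.
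\]

Let $Q_{ij}$ be the orthogonal projection of $H$ onto $\{e_i,e_j\}^\perp$. The symmetric operator $(\Lambda\phi)_i=\sum_{j\ne i}Q_{ij}(\phi_i-\phi_j)$ maps $\mathcal W$ into itself. Up to $O_*(\eps)$, the matrix $Q_{ij}$ is the projection $Q^0_{ij}$ onto $\{y\in H:y_i=y_j=0\}$. Since $n\ge4$, every $y\in H$ satisfies
\[
\|Q^0_{ij}y\|^2=\|y\|^2-y_i^2-y_j^2-\frac{(y_i+y_j)^2}{n-2}\ge\|y\|^2-2y_i^2-2y_j^2 .
\]
Let $\phi\in\mathcal W$. The $i$th coordinate of $\phi_i$ is $v_i^T\phi_i=O_*(\eps)\|\phi_i\|$, and $\sum_{i<j}\|\phi_i-\phi_j\|^2=n\sum_i\|\phi_i\|^2$. Taking $y=\phi_i-\phi_j$ and summing, we get
\[
\sum_i\phi_i^T(\Lambda\phi)_i=\sum_{i<j}\|Q_{ij}(\phi_i-\phi_j)\|^2\ge\big(n-2-O_*(\eps)\big)\sum_i\|\phi_i\|^2\ge\sum_i\|\phi_i\|^2 .
\]
So the residual equals $\Lambda\phi$ for some $\phi=O_*(\eps)$. Adding $Q_{ij}(\phi_i-\phi_j)$ to $\gamma_{ij}$ removes the residual and preserves the middle condition. This proves \eqref{gamma}.

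\emph{Step 3: the certificate.} Define $T_i$ from this flow by \eqref{flow}. Then
\begin{equation}\label{Gamma}
T_S\ell=\big(\ell(z_S^+)+\ell(z_S^-)\big)\lambda_S+\Gamma_Sw,\qquad\Gamma_S=\sum_{\partial S}\gamma_{ij}(x_i-z_S^++x_j-z_S^-)^T .
\end{equation}
By Lemma \ref{lem:edges}, $\Gamma_Su_S=0$. Moreover, $z_S^+$ and $z_S^-$ are within $O_*(\eps)$ of the centroids of $\{v_i\}_{i\in S}$ and $\{v_j\}_{j\notin S}$. Substituting these centroids and \eqref{gamma} gives
\begin{equation}\label{Gamma0}
\Gamma_S=\kappa(q\Pi_S-p\Pi_{S^c})+O_*(\eps),
\end{equation}
where $\Pi_S$ projects onto the zero-sum vectors supported on $S$.

Thus $T_i$ has the form \eqref{T} with $E_i=-\Gamma_{\{i\}}$. By \eqref{gamma},
\[
E_i^Te_i=\|\lambda_i\|\sum_{j\ne i}\pi_{ij}(z_i-x_j)=0 .
\]
Since $\sum_iT_i=0$ for every flow, \eqref{lin} holds. By \eqref{Gamma0}, $\|E_i\|=\kappa/n+O_*(\eps)$, so
\[
(1-r_i^2)\|E_i\|^2=\frac{2\kappa-1}{n^2}+O_*(\eps)\le\frac{15}{16}+O_*(\eps)<1 .
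\]
By Proposition \ref{prop:suff}, it remains to prove $\|T_S\ell\|<1$ for $2\le s\le n-2$ and $\ell\in\cL_S$.

\emph{Step 4: the case $\rho<1/(4n)$.} Write $w=\tau u_S+w_\perp$ with $w_\perp\perp u_S$. By \eqref{slab}, $\theta_S\ge0$, and the first term of \eqref{Gamma} has norm at most $\tau\theta_S$. Here $\kappa\le(1-\frac1{2n})^{-1}$ and $p,q\le1-\frac2n$, so \eqref{Gamma0} gives $\|\Gamma_S\|^2\le1-\frac1n$. It also gives $\Gamma_S^T\lambda_S=O_*(\eps)$, because $v_S$ is constant on $S$ and on $S^c$. By the inequality of arithmetic and geometric means,
\[
\|T_S\ell\|^2\le\theta_S^2\tau^2+O_*(\eps)\|w_\perp\|+\Big(1-\frac1n\Big)\|w_\perp\|^2\le\max\Big\{\theta_S^2,\,1-\frac1{2n}\Big\}+O_*(\eps^2).
\]
This is less than $1$ if $\theta<1-n^C\eps^2$ and $C$ is large.

\emph{Step 5: the case $\rho\ge1/(4n)$.} Write $\ell(x_i)=\rho+\alpha+\xi_i$ for $i\in S$ and $\ell(x_j)=-\rho-\beta-\zeta_j$ for $j\notin S$, where $\xi$ and $\zeta$ each sum to zero. The numbers $\alpha+\xi_i$ and $\beta+\zeta_j$ are nonnegative. Hence $\alpha,\beta\ge0$ and
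\begin{equation}\label{pos}
\|\xi\|^2\le s(s-1)\alpha^2,\qquad\|\zeta\|^2\le(n-s)(n-s-1)\beta^2 .
\end{equation}
Each $|\ell(x_i)|$ is at most the diameter of the simplex. So \eqref{flow} and \eqref{gamma} show that, up to $O_*(\eps)$, the vector $T_S\ell/\kappa$ has coordinates $q(\alpha-\beta+\xi_i)$ on $S$ and $-p(\alpha-\beta-\zeta_j)$ on $S^c$. Thus $\|T_S\ell\|=\kappa Z+O_*(\eps)$, where
\[
Z^2=\omega_s(\alpha-\beta)^2+q^2\|\xi\|^2+p^2\|\zeta\|^2 .
\]
Put
\[
a=\omega_s(\alpha+\beta),\qquad b=\omega_s-\omega_1=\frac{(s-1)(n-s-1)}n\ge\frac1n,\qquad D=(1-q^2)\|\xi\|^2+(1-p^2)\|\zeta\|^2 .
\]
Subtracting the mean from the vector $(\ell(x_i))_i$ leaves $(w^Tx_i)_i$, whose squared norm is at most $1+\eps$. Therefore
\begin{equation}\label{energy}
1+\eps\ge\omega_s(2\rho+\alpha+\beta)^2+\|\xi\|^2+\|\zeta\|^2\ge4\rho^2\omega_s+4\rho a+Z^2+D .
\end{equation}

Next, $\omega_1q^2=q(q-\frac1n)+\frac{pq}n$ and $\frac{pq}n\le\frac b2(1-q^2)$. Together with \eqref{pos}, these give
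\[
\omega_1q^2\|\xi\|^2\le\omega_sb\alpha^2+\frac b2(1-q^2)\|\xi\|^2 .
\]
The same bound holds with $(q,\xi,\alpha)$ replaced by $(p,\zeta,\beta)$. Adding both bounds to $\omega_1\omega_s(\alpha-\beta)^2\le\omega_1\omega_s(\alpha^2+\beta^2)$ yields $\omega_1Z^2\le a^2+bD/2$. Consequently
\[
2rZ\le4\rho a+4\rho\sqrt{bD/2}\le4\rho a+D+2\rho^2b .
\]
By \eqref{energy},
\[
(Z+r)^2\le1+\eps-2\rho^2b\le1+\eps-\frac1{8n^3}.
\]
Since $\kappa(1-r)=1$ and $\kappa\ge1$, we conclude that $\|T_S\ell\|\le1-\frac1{16n^3}+O_*(\eps)<1$.\qed

\subsection{Proof of Theorem \ref{thm:phase}}
We first expand $\theta_S$. Let $\mathcal B$ be the space of symmetric $n\times n$ matrices with zero diagonal and zero row sums. Among symmetric matrices, its orthogonal complement is spanned by the diagonal matrices and the matrices $y\one^T+\one y^T$. Let $B_S$ be the orthogonal projection of $\one_S\one_S^T$ onto $\mathcal B$. It is also the projection of $v_Sv_S^T$, and of the off-diagonal part of $\one_S\one_S^T$. Hence
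\begin{equation}\label{BS}
B_{S^c}=B_S,\qquad\|B_S\|_F\le\min\{\omega_s,\sqrt{s(s-1)}\}.
\end{equation}

\begin{lemma}\label{lem:expand}
In the setting of Theorem \ref{thm:reg}, if $\rho\le1/(4n)$, then
\[
\theta_S=1+\frac{\langle B_S,\Delta\rangle}{\omega_s}-2\kappa\rho(\sqrt{\omega_s}-\sqrt{\omega_1})+O_*(\eps^2+\rho\eps).
\]
\end{lemma}
\begin{proof}
Write $\approx$ for equality up to $O_*(\eps^2+\rho\eps)$. Since $x_i=Gg_i$, we have $x_i-\bar x\approx g_i+\Delta v_i-\bar x$. Let $\phi_i=O_*(\eps)$ be the component of $\Delta v_i-\bar x$ orthogonal to $v_i$. Normalizing gives $\|g_i\|e_i\approx g_i+\phi_i$. Also $\|\lambda_i\|=\|g_i\|/(1-2\rho\|g_i\|)\approx\kappa\|g_i\|$. Thus
\[
\lambda_i\approx\kappa(g_i+\phi_i),
\]
and summing over $i$ shows that $\sum_i\phi_i\approx0$.

The matrix $\Phi_{ij}=v_j^T\phi_i$ has zero diagonal and zero row sums, and its column sums are $\approx0$. Its off-diagonal entries have the form $\Delta_{ij}+\alpha_i+\beta_j$. The off-diagonal entries of $\one_S\one_S^T-B_S$ have the form $y_i+y_j$ with $y=O_*(1)$. Therefore
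\[
v_S^T\sum_{i\in S}\phi_i=\langle\one_S\one_S^T,\Phi\rangle\approx\langle B_S,\Phi\rangle=\langle B_S,\Delta\rangle .
\]
It follows that
\[
\theta_S=\frac{\|\lambda_S\|}{\|g_S\|}(1-2\rho\|g_S\|)\approx\Big(1+\frac{\langle B_S,\Delta\rangle}{\omega_s}\Big)\kappa(1-2\rho\sqrt{\omega_s}).
\]
To finish, use $\kappa(1-2\rho\sqrt{\omega_s})=1-2\kappa\rho(\sqrt{\omega_s}-\sqrt{\omega_1})$.
\end{proof}

\emph{Reduction.} Let $X\in\R^{n\times d}$ have rows $x_i^T$. Translating the data, or scaling the data and $\rho$ together, gives an equivalent problem. After centering and dividing by $\sqrt d$, we have $\Delta=\Pi(XX^T/d-I)\Pi$. By the standard bounds on Gaussian singular values, $\|\Delta\|\le\eps:=5\sqrt{n/d}$ with probability tending to one. For large $C'$, Theorem \ref{thm:reg} applies. It covers the radii $\sqrt d/(4n)\le\rho\le\sqrt d/2$, measured in the original units.

For smaller radii, put
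\[
Y_S=\frac{\langle B_S,XX^T\rangle}{\sqrt d},\qquad\rho_S=\frac{Y_S}{2\omega_s(\sqrt{\omega_s}-\sqrt{\omega_1})}.
\]
For large $C'$, Lemma \ref{lem:expand} gives, uniformly in $\rho$ and in $2\le s\le n-2$,
\[
\sqrt d\,(\theta_S-1)=2(\sqrt{\omega_s}-\sqrt{\omega_1})(\rho_S-\kappa\rho)+o(1+\rho).
\]
Here $\kappa=1+O(1/n)$, $\sqrt{\omega_s}-\sqrt{\omega_1}\ge1/8$, and $\sqrt d\,n^C\eps^2=o(1)$. By Theorem \ref{thm:reg}, it therefore suffices to show that
\begin{equation}\label{limit}
\max_{2\le|S|\le n/2}\rho_S\big/\sqrt{\log n}\to1+\sqrt2\quad\text{in probability.}
\end{equation}

\emph{Upper bound.} For symmetric $B$ with zero diagonal and $u>0$, the tail bound for Gaussian chaos \cite[Example 2.12]{blm}, applied to $I_d\otimes B$, gives
\begin{equation}\label{chaos}
\Pr\Big(\langle B,XX^T\rangle/\sqrt d>2\|B\|_F\big(\sqrt u+u/\sqrt d\big)\Big)\le e^{-u}.
\end{equation}
Take $u=s\log n+\log\log n$. There are at most $n^s/s!$ sets of size $s$. So, with probability at least $1-e/\log n$, all $S$ satisfy $Y_S\le(2+o(1))\|B_S\|_F\sqrt{s\log n}$.

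For $24\le s\le n/2$, the bounds \eqref{BS} and $\omega_s\ge s/2$ give
\[
\frac{\rho_S}{\sqrt{\log n}}\le(1+o(1))\frac{\sqrt s}{\sqrt{s/2}-1}\le2+o(1).
\]
For $2\le s<24$, we have $\omega_s\to s$, and \eqref{BS} gives
\[
\frac{\rho_S}{\sqrt{\log n}}\le\frac{\sqrt{s-1}}{\sqrt s-1}+o(1)=\sqrt{\frac{\sqrt s+1}{\sqrt s-1}}+o(1)\le1+\sqrt2+o(1).
\]

\emph{Lower bound.} Let $S=\{i,j\}$, and let $F$ be the off-diagonal part of $\one_S\one_S^T$. Modify $F$ by placing $-\frac1{n-2}$ in the entries between $S$ and $S^c$, and $\frac2{(n-2)(n-3)}$ in the off-diagonal entries within $S^c$. The result lies in $\mathcal B$, so $\|F-B_S\|_F=O(n^{-1/2})$. Apply \eqref{chaos} to $\pm(F-B_S)$ with $u=3\log n$. With probability tending to one,
\[
Y_{\{i,j\}}=2x_i^Tx_j/\sqrt d+o(1)\quad\text{for all }i\ne j .
\]

It remains to find a large correlation, for which we use a standard argument (see \cite{cai} for finer results). Fix $0<t<2$. By rotational invariance, the events $\{\sqrt d\,\hat x_i^T\hat x_j>t\sqrt{\log n}\}$, $i<j$, are pairwise independent. Each has probability $n^{-t^2/2+o(1)}$, since $\hat x_i^T\hat x_j$ is distributed as one coordinate of a normalized Gaussian vector. The number of events that occur has mean tending to infinity and variance at most its mean. So at least one occurs, with probability tending to one.

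All norms are $(1+o(1))\sqrt d$ with probability tending to one. The corresponding pair thus has $Y_S\ge(2t-o(1))\sqrt{\log n}$, and hence
\[
\frac{\rho_S}{\sqrt{\log n}}\ge\frac{t}{2(\sqrt2-1)}-o(1).
\]
Letting $t\uparrow2$ proves \eqref{limit}.\qed

\section{Proofs in Section \ref{sec:asymp}}
\subsection{Proof of Theorem \ref{thm:small}}
\emph{Lower bound.} Use the flow $\gamma_{ij}=c_{ij}(x_i-x_j)$ in \eqref{flow}. By \eqref{cuts}, $T_i1=2g_i$. The left side of \eqref{dual} is therefore $2\tr P=2(n-1)$.

Let $U$ have one row $\sqrt{c_{ij}}(x_i-x_j)^T$ for each edge, so that $U^TU=P$. For $\ell\in\cL_S$, let $D$ be the diagonal matrix indexed by edges with entries
\[
\frac{\ell(x_i)+\ell(x_j)}{\ell(x_i)-\ell(x_j)}\in[-1,1]\qquad(i\in S,\ j\notin S),
\]
and zero on the remaining edges. Then $T_S\ell=U^TDUw$, which has norm at most $1$. Lemma \ref{lem:dual} gives $R_\rho\ge2(n-1)$.

\emph{Upper bound.} Take a spanning tree on $[n]$ rooted at $n$. For an edge from a vertex $i$ to its parent $j$, let $S_{ij}$ be the vertex set of the subtree rooted at $i$. The network
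\[
x_n+\sum_{ij}(x_i-x_j)\psi_{S_{ij}}
\]
is feasible, because on each ball the sum telescopes along the path to the root.

Choose the tree with probability proportional to the product of its edge weights. For $i\in S\subseteq[n-1]$ and $j\notin S$, the probability that $ij$ is an edge with $S_{ij}=S$ is $c_{ij}\mu_S$. By \eqref{cuts}, the average of these networks is $f^{\rm tree}$, which is therefore feasible. Counting the edges of the tree gives
\[
\sum_S\mu_S\|g_S\|^2=\sum_S\sum_{\partial S}c_{ij}\mu_S=n-1 .
\]
Consequently
\[
R(f^{\rm tree})\le\sum_S\frac{2\mu_S\|g_S\|}{h_S-2\rho}=\sum_S\frac{2\mu_S\|g_S\|^2}{1-2\rho/h_S}\le\frac{2(n-1)}{1-2\rho/h_{\min}}.
\]

\emph{The cost of $f^*$.} We have $R(f^*)=C^*\ge2\min_xF_0(x)$, where
\begin{equation}\label{CS}
F_0(x):=\sum_i\|g_i\|\,\|x_i-x\|\ge\sum_ig_i^T(x_i-x)=n-1 .
\end{equation}
Equality holds exactly when each $x_i-x$ is a nonnegative multiple of $g_i$. This places $x$ on every altitude. The minimum of $F_0$ is attained, so it exceeds $n-1$ if the altitudes have no common point.\qed

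\subsection{Proof of Theorem \ref{thm:tri}}
We may assume that $d=2$, since a planar competitor composed with the orthogonal projection onto the plane is feasible in $\R^d$ at the same cost. By \eqref{CS}, the unique minimizer of $F_0$ is the orthocenter, which lies in the interior of the triangle. As $\rho\to0$, the median $\bar x$ converges to it. So $\bar x$ is not a sample for small $\rho$.

Suppose that $f^*$ is optimal at such a radius. By Proposition \ref{prop:nec}, the system \eqref{lin} has a solution. Put
\[
K=\sum_i\lambda_i(x_i-\bar x)^T,\qquad W=\sum_iu_iu_i^T .
\]
The matrix $K$ is symmetric, because $\lambda_i$ is parallel to $x_i-\bar x$. From $\sum_i\lambda_i=0$ we get $Kg_i=\lambda_i$, that is, $Ku_i=h_i\lambda_i$. Since $z_i=x_i-h_iu_i$, it follows that $M=2K-KW$.

Let $J$ be the rotation by a right angle. In the plane, the first two equations of \eqref{lin} force $E_i=\alpha_i(Je_i)(Ju_i)^T$ for scalars $\alpha_i$. Hence
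\[
\tr(JKE_i)=\alpha_i(Ku_i)^TJe_i=0 .
\]
Summing over $i$ and using $\tr(JK^2)=0$, we obtain $\tr(JK^2W)=0$.

The matrix $W$ is a multiple of the identity only if the three altitudes make angles of $60^\circ$, which happens only for the equilateral triangle. So $Q\mapsto\tr(JQW)$ is a nonzero functional on symmetric $2\times2$ matrices. The three matrices $u_iu_i^T$ form a basis of this space. The functional therefore equals $\sum_i\beta_iu_i^TQu_i$, where the $\beta_i$ are not all zero and do not depend on $\rho$. Taking $Q=K^2$ gives
\[
\sum_{i=1}^3\frac{\beta_ih_i^2}{(h_i-2\rho)^2}=0 .
\]
The altitudes of a scalene triangle have distinct lengths, so the left side is a nonzero rational function of $\rho$. It has finitely many zeros, and hence none in some interval $(0,\rho_0)$.\qed

\end{document}
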